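# ON THE ORACLE COMPLEXITY OF CONVEX PROBLEMS WITH STRONGLY SEMISMOOTH GRADIENTS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For Karush–Kuhn–Tucker systems with Lipschitzian data, noncriticality is equivalent to a local error bound. We study how fast a method can be when this bound is the only regularity assumption. The setting is unconstrained minimization of a convex function on $\mathbb R^n$ whose gradient is $\kappa$-Lipschitz, is strongly semismooth at the minimizer, and satisfies the error bound, the last two with constant 1. For fixed $n$ and $\kappa\ge2$, and accuracy $\varepsilon\to0$, the optimal worst-case number of evaluations for randomized methods is $\kappa\ln(1+n/\kappa)\log_2\log_2(1/\varepsilon)$, up to absolute constant factors. The lower bound holds even if each evaluation returns the whole germ of the function. For fixed $\kappa>1$, our lower and upper bounds on the coefficient of $\log_2\log_2(1/\varepsilon)$ are both asymptotic to $\ln n/\ln(\kappa/(\kappa-1))$ as $n\to\infty$. For deterministic methods the coefficient equals $n$.

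## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz-continuous, and let $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz-continuous derivatives. The associated Karush–Kuhn–Tucker (KKT) system is

$$\Psi(x,\lambda,\mu)=0,\quad h(x)=0,\quad \min\{\mu,-g(x)\}=0, \tag{1.1}$$

where $\Psi(x,\lambda,\mu)=\Phi(x)+h'(x)^{\rm T}\lambda+g'(x)^{\rm T}\mu$. Let $(\bar x,\bar\lambda,\bar\mu)$ solve (1.1), and let $\mathcal M(\bar x)$ be the set of multipliers at $\bar x$. Izmailov, Kurennoy and Solodov [7, Corollary 2.1] proved that the error bound

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M(\bar x))\le \ell_0\,\|(\Psi(x,\lambda,\mu),\,h(x),\,\min\{\mu,-g(x)\})\| \tag{1.2}$$

holds near this solution for some $\ell_0>0$ if and only if $(\bar\lambda,\bar\mu)$ is noncritical. Noncriticality is a condition on the contingent derivative of $\Psi$ in $x$.

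Since that result is an equivalence, noncriticality cannot be weakened in it. One can still ask how far its consequences for algorithms extend. For smooth equality-constrained problems, noncriticality alone gives superlinear convergence of stabilized sequential quadratic programming [8]. With Lipschitzian derivatives, noncriticality allows singular generalized Hessians [7, Remark 2.3]. We measure what such singularity costs.

The cost is already present when $l=m=0$ and $\Phi=f'$ with $f$ convex. For $\kappa>1$, let $\mathcal F(n,\kappa)$ be the class of convex differentiable functions $f:\mathbb R^n\to\mathbb R$ that have a minimizer $\bar x$ with $\|\bar x\|\le1$ and possess the following properties.

**Property 1** (Lipschitzian derivative). The mapping $f'$ is Lipschitz-continuous with constant $\kappa$.

**Property 2** (Error bound). $\|x-\bar x\|\le\|f'(x)\|$ for all $x$.

**Property 3** (Strong semismoothness at the solution). $\|f'(x)-H(x-\bar x)\|\le\|x-\bar x\|^2$ for all $x$ and all $H\in\partial f'(x)$.

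Given an accuracy $\varepsilon$, put

$$L=\log_2\log_2(1/\varepsilon).$$

If in addition $f''$ exists and has a fixed Lipschitz constant, then gradient steps followed by Newton steps reach this accuracy with $L+O(1)$ evaluations. The semismooth Newton method [11] does the same if the generalized Hessians are uniformly positive definite. Superlinear convergence under an error bound is obtained in [4, 6] with further smoothness or structural assumptions.

For $\mathcal F(n,\kappa)$ itself, the best bound we know of is due to Charisopoulos and Davis [2, Corollaries 2.3 and 2.4]. Their method applies to more general semismooth equations and uses $nL+O(1)$ evaluations. Doubly logarithmic lower bounds are known for deterministic methods on smooth problems [1, 12], but their coefficients do not grow with the dimension. Guan and So [5] prove deterministic lower bounds for functions with Lipschitzian gradients. Their task is a different one, namely approximate second-order stationarity of nonconvex functions.

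We show that randomized methods need between $(T_--o(1))L$ and $(T_++o(1))L$ evaluations on $\mathcal F(n,\kappa)$, as $\varepsilon\to0$ with $n$ and $\kappa$ fixed. Here, with $\gamma=\ln(\kappa/(\kappa-1))$,

$$T_-=\sum_{k=1}^n\mathbb P\{\operatorname{Bin}(n,(1-1/\kappa)^{k-1})\ge k\},\qquad
T_+=\begin{cases}n,& n\le\kappa,\\ \kappa+\gamma^{-1}\ln(n/\kappa),& n>\kappa,\end{cases} \tag{1.3}$$

and Bin denotes a binomial random variable. For $\kappa\ge2$, both numbers are within absolute constant factors of $\kappa\ln(1+n/\kappa)$. Thus, for fixed $\kappa$, randomization reduces the factor $n$ of [2] to a multiple of $\ln n$, and no further. In particular, an R-order per evaluation that is guaranteed with uniform constants on the class cannot exceed $2^{1/T_-}$, which tends to 1 as $n\to\infty$. The construction also shows that deterministic methods cannot improve on the factor $n$.

Several tools are borrowed. The oracle model is that of [10], and the use of a random instance is Yao's principle [14]. The oscillating Hessians below are laminates, familiar from the calculus of variations [9]. The upper bound combines the dimension-counting idea of [2] with averaging of derivatives over a ball, as in randomized smoothing [3].

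Norms are Euclidean, ${\rm Id}$ is the identity matrix, and $P_W$ is the orthogonal projector onto a subspace $W$. For an index set $I$, we write $u_I$ for the corresponding subvector and $D_I$ for the diagonal matrix with ones on $I$ and zeros elsewhere. The tangent function of $G$ at $u$ is $T_uG=G(u)+\langle G'(u),\cdot-u\rangle$.

We use two facts about the Clarke generalized Jacobian $\partial F$ of a locally Lipschitz-continuous mapping. It does not change if a null set is removed from the differentiability points in its definition [13]. Also, a directional derivative of $F$ at $x$ in a direction $e$, when it exists, equals $He$ for some $H\in\partial F(x)$ [7, (1.14)].

## 2 Lower bounds

**Definition 2.1** A *method with $N$ calls* chooses $N$ query points and then an output. Each is a measurable function of a random seed and of the germs of $f$ at the preceding queries. These functions may depend on $n$, $\kappa$ and $\varepsilon$, and are taken to be defined on all sequences of germs. Let $N_{\rm ran}(\varepsilon)$ be the least $N$ for which some method outputs a point within $\varepsilon$ of $\bar x$ with probability at least $1/2$, for every $f\in\mathcal F(n,\kappa)$. Let $N_{\rm det}(\varepsilon)$ be the same quantity for methods without a seed.

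A germ determines the function value, the gradient, the whole set $\partial f'(x)$, and all higher derivatives that exist.

**Theorem 2.1** *For all fixed $n\ge1$ and $\kappa>1$,*

$$\liminf_{\varepsilon\to0}\frac{N_{\rm ran}(\varepsilon)}{L}\ge T_-,\qquad N_{\rm det}(\varepsilon)\ge nL-O(\log L).$$

The proof uses a random function that is homogeneous of degree two on each of about $L$ nested shells, apart from a known quadratic term. Its level sets are curved only along a random set of coordinates. A query reveals these coordinates of the center of the shell, together with one more linear functional of the center. Small perturbations at many scales prevent the gradient from revealing much else. To pass to the next shell, a method must therefore collect coordinates at random.

Fix $\kappa_0\in(1,\kappa)$ and put $p=1/\kappa_0$. In this section $\varepsilon$ is small enough, and the constants in $O(\cdot)$ depend only on $n,\kappa,\kappa_0$. Set

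$$M=\lceil2^{L^2}\rceil,\qquad \theta=2^{-L^3},\qquad \beta=\varepsilon^5,\qquad s_j=2^{-L^5(2^j-1)}.$$

Then $s_{j+1}=s_1s_j^2$, and $\varepsilon$ is smaller than any fixed power of $\theta$. Let $J$ be the largest integer with $s_{J+1}\ge2\varepsilon$, so that $L-O(\log L)\le J\le L$. All random ingredients introduced below are drawn independently.

**Homogeneous functions.** Suppose that $G:\mathbb R^n\to\mathbb R$ has an $O(1)$-Lipschitz gradient and that, for all $u$,

$$|G(u)-\|u\|^2/2|+\|G'(u)-u\|=O(\theta). \tag{2.1}$$

The ray spanned by a unit vector $\omega$ then meets $\{G=1/2\}$ at exactly one point $u_G(\omega)=\omega+O(\theta)$, which we call its *root*. The radial derivative of $G$ there is $1+O(\theta)$. Hence the root is $O(1)$-Lipschitz in $\omega$, and also in $G$ for the uniform norm.

Define $q_G(tu)=t^2/2$ for $t\ge0$ and $G(u)=1/2$. Put $b=G'(u)$ and $\Pi={\rm Id}-ub^{\rm T}/\langle b,u\rangle$. Implicit differentiation gives

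$$q_G'(tu)=\frac{tb}{\langle b,u\rangle},\qquad q_G''(tu)=\frac{bb^{\rm T}}{\langle b,u\rangle^2}+\frac{\Pi^{\rm T}G''(u)\Pi}{\langle b,u\rangle}. \tag{2.2}$$

The second formula is for smooth $G$. The bounds on $q_G''$ that it yields extend to other $G$ by mollification. Note that $b=\omega+O(\theta)$ and $\Pi={\rm Id}-\omega\omega^{\rm T}+O(\theta)$. By (2.2) and homogeneity,

$$q_G'(y)=y+O(\theta\|y\|),\qquad q_G''(y)y=q_G'(y)\quad\text{a.e.} \tag{2.3}$$

**Perturbations at many scales.** A *level* is a number $\rho\in\{\theta,\theta^2,\dots\}$ with $\rho\ge\beta^{6M}$. There are at most $1/\theta$ levels. For each level $\rho$ and each $v\in\rho\mathbb Z^n$, draw an affine *label*

$$\ell_{\rho,v}(u)=\theta^5\big(\rho^2X_0+\rho\langle X,u-v\rangle\big),\qquad (X_0,X)\ \text{uniform on }[-1,1]^{n+1}. \tag{2.4}$$

Fix a smooth function $\chi$ that equals 1 on $[-1,1]^n$ and is supported in $[-2,2]^n$. Put

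$$\nu(u)=\sum_{\rho,v}\chi((u-v)/\rho)\,\ell_{\rho,v}(u),\qquad G_0(u)=\|u\|^2/2+\nu(u).$$

Then $\nu$, $\nu'$ and $\nu''$ are $O(\theta^4)$.

**Oscillating curvature.** Draw $m$ uniformly from $\{1,\dots,M\}$ and put $\sigma=\beta^{6m}$. Partition $\mathbb R^n$ into cubes of side $\sigma$ by a uniformly shifted grid.

For each cube $C$, with center $c_C$, take smooth functions $\chi_C,\tilde\chi_C$ with values in $[0,1]$ and supports in the interior of $C$. We require that $\chi_C=1$ near the support of $\tilde\chi_C$, and that $\tilde\chi_C=1$ at the points of $C$ at distance at least $\theta\sigma$ from its boundary. We also require their derivatives of order $i=1,2$ to be $O((\theta\sigma)^{-i})$.

Let $\Lambda$ be a 1-periodic $C^{1,1}$ function with $\Lambda''=\kappa_0-1$ on $(0,p)$ and $\Lambda''=-1$ on $(p,1)$. It exists because these values have mean zero. Draw *offsets* $\varphi_{C,i}$ uniformly from $[0,1]$, and define on $C$

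$$G(u)=G_0(u)+\chi_C(u)\,(T_{c_C}\nu-\nu)(u)+\tilde\chi_C(u)(\beta\sigma)^2\sum_{i=1}^n\Lambda\Big(\frac{u_i}{\beta\sigma}+\varphi_{C,i}\Big).$$

We have

$$|G-G_0|=O(\sigma^2),\qquad \|G'-G_0'\|=O(\sigma). \tag{2.5}$$

Off the supports of the $\tilde\chi_C$, we have $G''={\rm Id}+O(\theta^2)$. On such a support, $G''={\rm Id}+\tilde\chi_C\operatorname{diag}(\Lambda'')+O(\beta/\theta)$ a.e. In the interior of $\{\tilde\chi_C=1\}$, the function $G$ is piecewise quadratic with Hessians of the form $\kappa_0D_I$.

Write $q_0=q_{G_0}$ and $q=q_G$. By (2.2) and (2.5), almost everywhere,

$$\begin{gathered}q_0''={\rm Id}+O(\theta),\qquad -O(\beta/\theta)\,{\rm Id}\preceq q''\preceq(\kappa_0+O(\theta))\,{\rm Id},\\ |q(y)-q_0(y)|=O(\beta\|y\|^2),\qquad \|q'(y)-q_0'(y)\|=O(\beta\|y\|).\end{gathered} \tag{2.6}$$

**Shells.** For $j=1,\dots,J$, let $w^j$ be a centered Gaussian vector with covariance $(\theta^5s_j^2)^2\,{\rm Id}$. Put $z^0=0$, $z^j=z^{j-1}+w^j$ and $\bar x=z^J$. The draw is *proper* if $\|w^j\|\le\theta^4s_j^2$ for all $j$. By Chebyshev's inequality, this fails with probability at most $Jn\theta^2$.

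For $j=1,\dots,J+1$, draw $R_j$ uniformly from $[s_j,2s_j]$ and put $r_j(x)=\|x-z^{j-1}\|/R_j$. For a proper draw the balls $\{r_j\le1\}$ are nested. The space is then partitioned into the *zones* $Z_j=\{|r_j-1|\le2\theta\}$, the *core* $\{r_{J+1}<1-2\theta\}$, and the *shells*

$$S_j=\{r_j<1-2\theta,\ r_{j+1}>1+2\theta\},\qquad j=0,\dots,J,$$

where the first condition is omitted for $j=0$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\zeta_{j,i}=\zeta((r_j-1)/\theta-i)$ and $\eta_j=\zeta_{j,-1}(1-\zeta_{j+1,1})$, with $\zeta_{0,-1}=1$. The hard function is $f=\sqrt{\kappa/\kappa_0}\,f_0$, where

$$\begin{aligned}f_0(x)={}&q_0(x)+\sum_{j=1}^J\zeta_{j,0}(x)\big(q_0(x-z^j)-q_0(x-z^{j-1})\big)\\&+\sum_{j=0}^J\eta_j(x)\,(q-q_0)(x-z^j)+(1-\zeta_{J+1,0}(x))\,\frac{\varepsilon^4}{2}\|x\|^2.\end{aligned} \tag{2.7}$$

On $S_j$ this reduces to $f_0(x)=q(x-z^j)+\varepsilon^4\|x\|^2/2$.

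**Lemma 2.1** *For every proper draw, $f\in\mathcal F(n,\kappa)$, with minimizer $\bar x$.*

**Proof.** Let $d=\|x-\bar x\|$. The cutoffs in (2.7) vary on disjoint annuli. Hence, near almost every $x$, the function $f_0$ without its last term equals $(1-\pi)\psi_1+\pi\psi_2$. Here $\pi$ is a cutoff or a constant in $[0,1]$, and each of $\psi_1,\psi_2$ has the form $q_0(\cdot-z^i)$ or $q(\cdot-z^i)$.

A center $z^i$ with $i<J$ occurs only where $r_{i+1}\ge1$, and there $d\ge s_{i+1}/2$. Therefore

$$\|z^i-\bar x\|\le2\theta^4s_{i+1}^2=O(\theta d\min\{1,d\}). \tag{2.8}$$

A cutoff varies only inside a zone $Z_j$, where $d$ is comparable to $s_j\ge2\varepsilon$. Its derivatives of order $i=1,2$ are $O((\theta d)^{-i})$. Consider the terms of $f_0'$ and $f_0''$ that contain derivatives of $\pi$. For $\pi=\zeta_{j,0}$ they are $O(\theta^3d^2)$ and $O(\theta^2d)$, respectively. For $\pi=\eta_j$ they are $O(\beta d/\theta)$ and $O(\beta/\theta^2)$, by (2.6). The last term of (2.7) is nonzero only where $d\ge2\varepsilon$, and there $\varepsilon^4\le\theta^3\min\{1,d\}^3$. It follows that, almost everywhere,

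$$\begin{aligned}f_0'&=(1-\pi)\psi_1'+\pi\psi_2'+O(\theta d\min\{1,d\}),\\ f_0''&=(1-\pi)\psi_1''+\pi\psi_2''+O(\theta\min\{1,d\}).\end{aligned}$$

Together with (2.3), (2.6) and (2.8), this gives

$$f_0''\preceq(\kappa_0+O(\theta))\,{\rm Id},\quad f_0'(x)=x-\bar x+O(\theta d),\quad f_0'(x)-f_0''(x)(x-\bar x)=O(\theta d^2).$$

Off the supports of the $\eta_j$, we have $f_0''={\rm Id}+O(\theta)$. On these supports the last term of (2.7) is $\varepsilon^4\|x\|^2/2$, so $f_0''\succeq(\varepsilon^4-O(\beta/\theta^2))\,{\rm Id}\succeq0$. Thus $f_0$ is convex, with minimizer $\bar x$, and $\|\bar x\|\le1$.

Since $1<\sqrt{\kappa/\kappa_0}<\kappa/\kappa_0$, Properties 1 and 2 hold for $f$. The inequality in Property 3 holds for $H=f''(x)$ almost everywhere, and so it holds for all $x$ and $H\in\partial f'(x)$. ∎

**The ideal run.** Fix a method, count its output as one more query, and suppose that there are $N\le nL$ queries in all.

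For $x\in S_j$, call $\omega=(x-z^j)/\|x-z^j\|$ the *direction* of $x$. Given an affine function $A=a+\langle b,\cdot\rangle$ and an index set $I$, define

$$t=\frac{\langle b,x-z^j\rangle}{1/2-a},\qquad u=\frac{x-z^j}{t},\qquad Q=A+\frac{\kappa_0}{2}\|(\cdot)_I-u_I\|^2. \tag{2.9}$$

For such a polynomial $Q$, let $\Gamma(x,j,Q)$ be the germ at $x$ of

$$x'\mapsto\tfrac12\sqrt{\kappa/\kappa_0}\,\big(t(x')^2+\varepsilon^4\|x'\|^2\big),\qquad\text{where } Q\big((x'-z^j)/t(x')\big)=1/2.$$

We take the positive solution $t(x')$ at which $Q$ has positive radial derivative. There is at most one, since $Q$ is convex.

Suppose that $G$ is quadratic near $u_G(\omega)$ with Hessian $\kappa_0D_I$, and that $A$ is its tangent function at this point. Then $G=Q$ there, and $\Gamma(x,j,Q)$ is the germ of $f$ at $x$. The formulas also show the following fact.

(∗) *Given $x$, $A$ and $I$, the objects $t$ and $Q$ in (2.9) depend on $z^j$ only through $\langle b,z^j\rangle$ and $z^j_I$. Given this $Q$, any germ $\Gamma(x',j',Q)$ depends on $z^{j'}$ only through $\langle b,z^{j'}\rangle$ and $z^{j'}_I$.*

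Let $I_1,I_2,\dots$ be independent random subsets of $\{1,\dots,n\}$, each containing every index independently with probability $p$. In the *ideal run*, the method receives artificial replies. The run halts at once if the draw is not proper, and it halts at any query that lies in no shell. For a query $x^k\in S_{j_k}$ with direction $\omega^k$, there are three cases.

1. If $\omega^k$ is at distance at least $\sigma/\beta^2$ from the directions of all earlier fresh queries, the query is *fresh*. Put $u^k=u_{G_0}(\omega^k)$ and $A_k=T_{u^k}G_0=a_k+\langle b_k,\cdot\rangle$. Form $Q_k$ from $A_k$ and $I_k$ by (2.9). The reply is $\Gamma(x^k,j_k,Q_k)$.
2. If $\|\omega^k-\omega^i\|\le\beta^3\sigma$ for an earlier fresh query $i$, the query *repeats* $i$. The reply is $\Gamma(x^k,j_k,Q_i)$.
3. Otherwise the run halts.

The *type* of a query specifies whether it is fresh and, if not, which query it repeats. An *accident* is any of the following: an improper draw, a query in a zone, case 3, or a fresh $u^k$ within $3\theta\sigma$ of the boundary of a cube.

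**Lemma 2.2** *An accident has probability at most $2^{-2L^2/3}$.*

**Proof.** Condition on the seed, the labels, the sets $I_k$, and proper vectors $w^j$. There are at most $((J+1)N)^N=2^{O(L\log L)}$ lists that prescribe a shell index and a type for every query. Following a fixed list, for as long as the formulas make sense, produces points $x^k,\omega^k,u^k$ that do not depend on $m$, the grid, or the radii $R_j$. The ideal run follows one of these lists until it halts.

Fix a list. The intervals $(\beta^{6m+3},\beta^{6m-2})$ are disjoint for different $m$. Hence the probability that some $\|\omega^k-\omega^i\|$ lies in $(\beta^3\sigma,\sigma/\beta^2)$ is at most $N^2/M$. A fixed point lies in a given zone with probability $O(\theta)$, and within $3\theta\sigma$ of a cube boundary with probability $O(\theta)$. The total is at most

$$Jn\theta^2+2^{O(L\log L)}\big(N^2/M+O(NJ\theta)\big)\le2^{-2L^2/3}.\qquad∎$$

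The next lemma describes the effect of a single label on a tangent function.

**Lemma 2.3** *Let $F$ satisfy (2.1) and have an $O(1)$-Lipschitz gradient. Let $u^\circ=u_F(\omega)$, and let $\ell$ be a random label (2.4) with $\|u^\circ-v\|=O(\rho)$. Let $u(\ell)$ be the point of the same ray, near $u^\circ$, at which $F+\ell=1/2$, and write $T_{u(\ell)}(F+\ell)=a+\langle b,\cdot\rangle$. Then $(a,b)$ has a density bounded by $O(\theta^{-5(n+1)}\rho^{-(n+2)})$. Moreover, the law of $T_{u(\ell)}(F+\ell)$ is within $O(\rho)$ in total variation of the law of $T_{u^\circ}F+\ell$.*

**Proof.** Use $Y=(X_0,X)$ from (2.4) as coordinates on the space of affine functions. We have

$$T_{u(\ell)}(F+\ell)=T_{u^\circ}F+\ell+e(\ell),\qquad e(\ell)=T_{u(\ell)}F-T_{u^\circ}F.$$

For two labels $\ell,\ell'$, the distance $\delta=\|u(\ell)-u(\ell')\|$ is $O(\theta^5\rho^2\|Y-Y'\|)$. The affine function $e(\ell)-e(\ell')$ has gradient $O(\delta)$ and value $O(\rho\delta)$ at $v$. In the coordinates $Y$, the map $e$ is therefore $O(\rho)$-Lipschitz, and $e(0)=0$.

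It follows that $\ell\mapsto\ell+e(\ell)$ is injective on $[-1,1]^{n+1}$, has Jacobian $1+O(\rho)$, and moves points by $O(\rho)$. Both claims follow by a change of variables, since the linear map from $Y$ to the coefficients of $\ell$ has determinant $\theta^{5(n+1)}\rho^{n+2}$. ∎

**Lemma 2.4** *The ideal run and the run on $f$ can be coupled, with the same seed and the same vectors $w^j$, so that the following holds outside an event of probability $O(N\beta/\theta^5)$: if the ideal run has no accident and does not halt, then both runs make the same queries.*

**Proof.** Give both runs the same seed, vectors $w^j$, radii, $m$ and grid, and condition on these. Let $\rho$ be the level in $[\sigma/\beta,\sigma/(\beta\theta))$. Then

$$\rho^2\le\beta^3\sigma,\qquad \rho=o(\sigma/\beta^2).$$

Give both runs the same labels at all other levels, and condition on them too. The labels of level $\rho$, the offsets and the sets $I_k$ will be sampled when first needed.

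Suppose that the runs have agreed so far and that the next query is fresh, with direction $\omega$. Let $u^\circ$ be the root on this ray of $G_0$ with level $\rho$ deleted. By (2.4) and (2.5), the roots of $G_0$ and $G$ lie within $O(\rho^2)$ of $u^\circ$, whatever the remaining variables are. If $u^\circ$ is within $2\theta\sigma$ of a cube boundary, an accident occurs.

Otherwise, let $C$ be the cube containing $u^\circ$. The two replies depend only on $I_k$, the offsets of $C$, and the labels $\ell_{\rho,v}$ with $v=u^\circ+O(\rho)$. None of these has been sampled, because the earlier fresh directions are at distance at least $\sigma/\beta^2$.

Sample the offsets, and let $I$ be the set of indices $i$ with $\Lambda''(u_i^\circ/(\beta\sigma)+\varphi_{C,i})=\kappa_0-1$. This set has the law of $I_k$, so we take $I_k=I$. The oscillations have period $\beta\sigma$. Hence, with probability $1-O(\beta)$, the function $G$ is quadratic with Hessian $\kappa_0D_I$ on the ball $B$ of radius $\beta^2\sigma$ about $u^\circ$.

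Let $v\in\rho\mathbb Z^n$ be nearest to $u^\circ$. Sample the relevant labels other than $\ell=\ell_{\rho,v}$, identically in both runs. Since $\chi((\cdot-v)/\rho)=1$ on $C$, we have $G_0=F_0+\ell$ and $G=F+\ell$ on $C$, where $F_0$ and $F$ are obtained by setting $\ell=0$.

By (2.5), the tangent functions of $F_0$ and $F$ at their roots differ by an affine function with gradient $O(\sigma)$ and value $O(\sigma\rho)$ at $v$. In the coordinates (2.4), this difference has size $O(\sigma/(\theta^5\rho))=O(\beta/\theta^5)$. By Lemma 2.3, the two copies of $\ell$ can be coupled so that the tangent functions of $G_0$ and $G$ at their roots coincide with probability $1-O(\beta/\theta^5)$.

When both events occur, $G=Q_k$ on $B$, and the replies agree. A later repetition of this query has its $G$-root within $O(\beta^3\sigma)$ of $u^\circ$, hence in the interior of $B$. Its replies agree as well. Summing the failure probabilities over the queries completes the proof. ∎

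**Rounds.** Divide the indices $1,2,\dots$ into consecutive *rounds*, using only the sets $I_k$. Within a round, let $U_i$ be the number of coordinates that belong to none of its first $i$ sets, with $U_0=n$. The round ends at the first $i$ with $U_i\le i$. The lengths $\tau_1,\tau_2,\dots$ of the rounds are independent and identically distributed, and $1\le\tau_j\le n$. Since $U_i$ is nonincreasing,

$$\mathbb P\{\tau_j\ge i\}=\mathbb P\{U_{i-1}\ge i\}=\mathbb P\{\operatorname{Bin}(n,(1-p)^{i-1})\ge i\}. \tag{2.10}$$

A query $x^k$ of the ideal run in round $j\le J$ is *lucky* in either of two cases:

(i) $\|x^k-z^j\|\le3s_{j+1}$;

(ii) it is not the last of its round, it lies in $S_j$, and it repeats a query from an earlier round.

**Lemma 2.5** *The probability that the ideal run has a lucky query is at most $2^{-L^4}$.*

**Proof.** Condition on the seed, $m$, the radii and the sets $I_i$. Fix $k\le N$ in round $j\le J$, and condition also on all $w^i$ with $i\ne j$. Write $w=w^j$. We estimate the probability that $x^k$ is the first lucky query. On that event, the earlier queries obey the following restriction.

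(R) A query in round $j'$ has shell index at most $j'$. No query in round $j$ with shell index $j$ repeats a query from an earlier round.

The *record* of query $i$ consists of its shell index, its type and, if it is fresh, the pair $(a_i,b_i)$. Given $w$, the records determine the replies and the subsequent queries.

We compare the ideal run with a *reference run*, in which $w$ has the same law and the records are generated as follows. The shell index and the type are chosen uniformly among those allowed by (R). For a fresh query $i>1$, choose uniformly an earlier fresh query $i'$ and a level $\rho$. Then choose first $b_i$ and next $a_i$ uniformly subject to

$$\|b_i-b_{i'}\|\le\rho/\theta^3,\qquad |a_i+\langle b_i,u^{i'}\rangle-1/2|\le\rho^2/\theta^6. \tag{2.11}$$

For the first query, choose $(a_1,b_1)$ uniformly in the ball of radius 2 about the origin. The points $u^i$, the polynomials and the replies are computed by (2.9) and $\Gamma$. The run halts if $t\le0$ or one of these objects is undefined.

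We first show that, given $w$ and the earlier records, the law of the next ideal record on outcomes obeying (R) is at most $K=\theta^{-O(1)}$ times its reference law.

The shell index and the type are determined by the conditioning. The discrete choices of the reference run take any prescribed admissible values with probability at least $\theta^2$. So it remains to consider the pair $(a_i,b_i)$ of a fresh query.

Let $\omega^{i'}$ be the nearest earlier fresh direction, and put $\delta=\|\omega^i-\omega^{i'}\|\in[\sigma/\beta^2,2]$. Let $\rho$ be the largest level not exceeding $\theta\delta$. Then $\delta\le\rho/\theta^2$. We have $\|u^i-u^{i'}\|=O(\delta)$ and $G_0(u^{i'})=1/2$. The left-hand sides in (2.11) are therefore $O(\delta)$ and $O(\delta^2)$. Thus $(a_i,b_i)$ lies in the set (2.11), which has volume $O(\theta^{-3(n+2)}\rho^{n+2})$.

The earlier records were computed using only labels whose cutoffs meet one of the segments $\{s\omega:1/2\le s\le2\}$, with $\omega$ an earlier fresh direction. These segments are at distance at least $\delta/2$ from the new one. Since $\rho\le\theta\delta$, the labels of level $\rho$ whose cutoffs meet the new segment are unused. Conditionally, they are still independent and uniform, and independent of the other labels.

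Now condition on all labels of the other levels. This locates $u^i$ to within $O(\rho^2)$. Choose $v\in\rho\mathbb Z^n$ nearest to that location, and condition on all labels except $\ell_{\rho,v}$. Lemma 2.3 bounds the density of $(a_i,b_i)$ by $O(\theta^{-5(n+1)}\rho^{-(n+2)})$. The bound persists after averaging over the additional conditioning. Multiplying it by the volume of (2.11) proves the comparison. For the first query, the same argument applies with $\rho=\theta$.

In case (ii) we have $\|x^k-z^j\|\le1$, so $z^j$ is within $\beta^3\sigma\le s_{j+1}$ of a line $x^k+\mathbb R\omega^i$, where $i$ is a fresh query of an earlier round. Let $E$ be the event that either (i) holds, or $k$ is not last in its round and $z^j$ is within $s_{j+1}$ of such a line. The probability under study is at most $K^N$ times the probability of $E$ in the reference run.

Before round $j$, the reference run does not use $w$, by (R). During round $j$, it uses only

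$$\langle b_i,w\rangle\ \text{ and }\ w_{I_i}\qquad\text{for the fresh queries } i \text{ of round } j. \tag{2.12}$$

Indeed, $b_i$ is drawn without using $w$. Drawing $a_i$ requires $\langle b_i,u^{i'}\rangle$, which by (2.9) is determined by earlier data and $\langle b_i,w\rangle$. Replies to fresh queries of round $j$, and to their repetitions, are covered by (∗). Repetitions of older queries have shell index less than $j$ and do not involve $w$.

Each functional in (2.12) is selected using only previously observed values and independent randomness. By successive conditioning, when $x^k$ is chosen, $w$ is conditionally Gaussian with covariance $(\theta^5s_j^2)^2P_W$. Here $W$ is the common kernel of the functionals observed so far.

If $k$ is the $i$-th query of its round, then $\dim W\ge U_{i-1}-(i-1)\ge1$. If it is not the last, then $U_{i-1}\ge U_i\ge i+1$, so $\dim W\ge2$. For (i), project onto any unit vector of $W$. For each line, project onto a unit vector of $W$ orthogonal to it. The bound on a one-dimensional Gaussian density shows that $E$ has reference probability

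$$O\big(Ns_{j+1}/(\theta^5s_j^2)\big)=O(Ns_1/\theta^5).$$

Finally, $K^N=2^{O(L^4)}$ and $s_1=2^{-L^5}$. Summing over $k$ gives the assertion. ∎

**Proof of Theorem 2.1.** Suppose that $\tau_1+\dots+\tau_J\ge N$ and that the ideal run has no accident and no lucky query. Every query then belongs to some round $j\le J$ and satisfies $\|x^k-z^j\|>3s_{j+1}$. It follows that $x^k$ is outside the core and that $\|x^k-\bar x\|>\varepsilon$. In particular, the run does not halt.

By Lemmas 2.1, 2.2, 2.4 and 2.5, with probability at least

$$\mathbb P\{\tau_1+\dots+\tau_J\ge N\}-2^{-L^2/2}, \tag{2.13}$$

the function $f$ belongs to $\mathcal F(n,\kappa)$ and the method fails on it.

If $N\le cL$ for a constant $c<\mathbb E\tau_1$, then (2.13) tends to 1 by the law of large numbers. Some function in the class therefore makes the method fail with probability greater than $1/2$. By (2.10), $\mathbb E\tau_1\to T_-$ as $\kappa_0\to\kappa$. This proves the first assertion.

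For the second, take $N=nJ$. With probability $(1-p)^{n^2J}=2^{-O(L)}$, the sets $I_1,\dots,I_N$ are all empty, and then $\tau_1=\dots=\tau_J=n$. Thus (2.13) is positive. Every deterministic method with $nJ-1$ calls therefore fails on some function in the class. ∎

**Remark 2.1** The hard functions depend on $\varepsilon$. Theorem 2.1 limits guarantees that are uniform over $\mathcal F(n,\kappa)$, and makes no claim about the asymptotic rate on one fixed function. In fact, each hard function is well conditioned in its core, whose radius tends to zero with $\varepsilon$.

## 3 Upper bounds

The methods of this section use only the gradient and one generalized Hessian at each query. In the randomized method, the latter is almost surely the ordinary Hessian.

**Theorem 3.1** *For all fixed $n\ge1$ and $\kappa>1$,*

$$\limsup_{\varepsilon\to0}\frac{N_{\rm ran}(\varepsilon)}{L}\le T_+,\qquad N_{\rm det}(\varepsilon)\le nL+O(1).$$

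The second estimate is that of [2]. We include it because it follows from the same argument.

**Proof.** Let $f\in\mathcal F(n,\kappa)$. The gradient flow $x(t)$ starting at $x$ converges to $\bar x$, so Property 2 gives

$$f(x)-f(\bar x)=\int_0^\infty\|f'(x(t))\|\,\|\dot x(t)\|\,dt\ge\int_0^\infty\|x(t)-\bar x\|\,\|\dot x(t)\|\,dt\ge\tfrac12\|x-\bar x\|^2. \tag{3.1}$$

For a unit vector $e$, put $\phi(s)=f(\bar x+se)-f(\bar x)$. Property 3 gives $|(s\phi'-2\phi)'|=|s\phi''-\phi'|\le s^2$ for almost all $s>0$. Integrating and using (3.1), we obtain

$$\langle f'(x),x-\bar x\rangle\ge\|x-\bar x\|^2-\tfrac13\|x-\bar x\|^3. \tag{3.2}$$

Fix $R\ge2$. We describe a *stage*, which reduces a small known bound $r$ on the error to $O(r^2)$. Constants in terms involving $r$ may depend on $n,\kappa,R$. Constants in $O(1/R)$ depend only on $n$ and $\kappa$.

The stage maintains a point $y$ and a subspace $W$ such that

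$$\|P_W(y-\bar x)\|\le r,\qquad \|P_{W^\perp}(y-\bar x)\|=O(r^2). \tag{3.3}$$

Initially $W=\mathbb R^n$. While $d=\dim W\ge1$, query

$$x=y+Rr\xi+r^2\xi',$$

where $\xi$ and $\xi'$ are independent and uniform in the unit balls of $W$ and $W^\perp$. Almost surely $H=f''(x)$ exists, and $0\preceq H\preceq\kappa\,{\rm Id}$. Let $B$ be the restriction of $P_WH$ to $W$, and put $v=P_W(x-\bar x)$. By Property 3 and (3.3),

$$Bv=P_Wf'(x)+O(r^2). \tag{3.4}$$

Let $E\subset W$ be spanned by the eigenvectors of $B$ with eigenvalues at least $1/R$. Then

$$P_E\bar x=P_Ex-(B|_E)^{-1}P_Ef'(x)+O(r^2).$$

Replace $P_Ey$ by the computable part of the right-hand side, and replace $W$ by $W\cap E^\perp$. This preserves (3.3). The constants stay bounded because $W$ shrinks at most $n$ times. The stage ends when $W=\{0\}$, with error at most $c_Rr^2$ for some constant $c_R\ge1$.

We next estimate $\Delta=\dim E$. If $\|\xi\|\ge2/R$, then $\|v\|\ge r$. For small $r$, (3.2) and (3.4) then give

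$$\langle Bv,v\rangle=\langle f'(x),x-\bar x\rangle+O(r^3)\ge\|v\|^2/2,$$

so $\Delta\ge1$. This occurs with probability at least $1-2/R$.

We also have $\kappa\Delta\ge\operatorname{tr}B-n/R$. For almost every fixed $\xi'$, apply the divergence theorem to the Lipschitz field $P_Wf'$ on the sampling ball. It shows that the mean of $\operatorname{tr}B$ over $\xi$ equals $d/(Rr)^2$ times the mean of

$$\langle f'(y+r^2\xi'+Rre),\,Rre\rangle$$

over the unit vectors $e\in W$. Since $\|y+r^2\xi'-\bar x\|\le2r$, Property 1 and (3.2) bound this inner product below by $((R-2)^2-2\kappa(R+2))r^2-O(r^3)$. Thus, for small $r$ and conditionally on the past,

$$\mathbb E\Delta\ge\max\{1,d/\kappa\}-O(1/R). \tag{3.5}$$

Define $V(d)=d$ for $0\le d\le\kappa$ and $V(d)=\kappa+\gamma^{-1}\ln(d/\kappa)$ for $d>\kappa$. Then $V(n)=T_+$. Since $\kappa\gamma\ge1$, the function $V$ is increasing, concave and 1-Lipschitz. Moreover,

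$$V(d)-V(d-\max\{1,d/\kappa\})\ge1\qquad\text{for }d\ge1.$$

Indeed, equality holds for $d\le\kappa$ and for $d\ge\kappa^2/(\kappa-1)$, and the left-hand side is concave between these values. By (3.5) and Jensen's inequality, each query decreases $V(\dim W)$ by at least $1-O(1/R)$ in conditional expectation.

By (3.1) and the standard estimate for the gradient method, $O(1)$ gradient steps from the origin give an initial bound $r\le1/(2c_R)$ as small as required above. Then $\lceil L\rceil$ stages reach accuracy $\varepsilon$.

The decreases of $V$ lie in $[0,n]$ and add up to $T_+$ over each stage. By Azuma's inequality, for large $R$, all these stages are completed within $(1+O(1/R))T_+L$ queries with probability tending to 1, uniformly in $f$. Letting $R\to\infty$ proves the first estimate.

For the second, take $R=2$, any unit vector $\xi\in W$, $\xi'=0$, and any $H\in\partial f'(x)$. Then $\Delta\ge1$ at every query, so each stage uses at most $n$ queries. ∎

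Theorems 2.1 and 3.1 together give the following.

**Corollary 3.1** *For fixed $n\ge1$ and $\kappa>1$, as $\varepsilon\to0$, the ratio $N_{\rm det}(\varepsilon)/L$ tends to $n$, and all limit points of $N_{\rm ran}(\varepsilon)/L$ lie in $[T_-,T_+]$. Moreover:*

1. *For all $n\ge1$ and $\kappa\ge2$,*
$$\frac{\kappa}{16}\ln\Big(1+\frac n\kappa\Big)\le T_-\le T_+\le2\kappa\ln\Big(1+\frac n\kappa\Big).$$
2. *For fixed $\kappa>1$, both $T_-$ and $T_+$ equal $(1+o(1))\gamma^{-1}\ln n$ as $n\to\infty$.*
3. *For fixed $n$, both $T_-$ and $T_+$ tend to $n$ as $\kappa\to\infty$.*

**Proof.** Only the three items remain to be checked. Put $y=n/\kappa$ and $k_0=(\kappa/4)\ln(1+y)$. For $\kappa\ge2$ we have $1/\kappa\le\gamma\le2/\kappa$. If $1\le k\le k_0$, the binomial variable in (1.3) has mean at least

$$n(1+y)^{-1/2}\ge\kappa\ln(1+y)\ge4k.$$

By Chebyshev's inequality, the corresponding term of $T_-$ is at least $1/2$. The term with $k=1$ always equals 1, so $T_-\ge\max\{1,\lfloor k_0\rfloor/2\}\ge k_0/4$. The upper bound in item 1 follows from $y\le2\ln(1+y)$ for $y\le1$, and from $1+\ln y\le2\ln(1+y)$ for $y\ge1$.

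For item 2, consider $k\le\gamma^{-1}(\ln n-2\ln\ln n)$. The binomial mean is then at least $(\ln n)^2$, so these terms of $T_-$ tend to 1 uniformly. The formula for $T_+$ gives the matching upper estimate. Item 3 follows directly from (1.3). ∎

**Remark 3.1** The exact randomized coefficient for given $n$ and $\kappa$ is left open when $T_-<T_+$. Also, Theorem 3.1 is proved only for the unconstrained convex class. The lower bounds apply to every class of systems (1.1) that contains the equations $f'(x)=0$ with $f\in\mathcal F(n,\kappa)$.

Our last example places the lower bounds in the degenerate setting of [7].

**Example 3.1** For $f\in\mathcal F(n,\kappa)$, consider the problem in $(x,s)\in\mathbb R^n\times\mathbb R$

$$\text{minimize}\quad f(x)+\tfrac12s^2\qquad\text{subject to}\quad\tfrac12(\max\{0,s\})^2=0.$$

The derivative of the constraint vanishes at the solution $(\bar x,0)$, and every real number is a multiplier. Here $\Psi(x,s,\lambda)=(f'(x),\,s+\lambda\max\{0,s\})$. Hence (1.2) holds with $\ell_0=2$ for all $(x,s)$ and all $|\lambda|\le1/2$, and the multiplier $\bar\lambda=0$ is noncritical.

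One call for $f$ simulates one call for this problem. So even a randomized method that is given $\bar\lambda$ needs $(T_--o(1))L$ calls in the worst case, and the coefficient $T_-$ is unbounded in $n$ for every fixed $\kappa>1$.

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178:327–360, 2019.

[2] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[3] J.C. Duchi, P.L. Bartlett, and M.J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optimization*, 22:674–701, 2012.

[4] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[5] J. Guan and A.M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026.

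[6] J. Hu, T. Tian, S. Pan, and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.

[7] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Mathematical Programming*, 142:591–604, 2013.

[8] A.F. Izmailov and M.V. Solodov. Stabilized SQP revisited. *Mathematical Programming*, 133:93–120, 2012.

[9] S. Müller. Variational models for microstructure and phase transitions. In: Calculus of Variations and Geometric Evolution Problems, Lecture Notes in Mathematics 1713, pp. 85–210. Springer, Berlin, 1999.

[10] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[11] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

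[12] Q. Shi and X. Wang. Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization. Optimization Online preprint, June 2026.

[13] J. Warga. Fat homeomorphisms and unbounded derivate containers. *J. Mathematical Analysis and Applications*, 81:545–560, 1981.

[14] A.C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In: Proceedings of the 18th Annual Symposium on Foundations of Computer Science, pp. 222–227, 1977.
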